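\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{definition}
\newtheorem{exmp}[lem]{Example}

\newcommand{\items}{\mathcal{I}}
\newcommand{\buyers}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Competitive Bundling Equilibria with Polylogarithmic Loss,\\ With or Without Quasilinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walrasian equilibria often fail to exist in combinatorial auctions. A seller can restore existence by packing the items into bundles before pricing them, but this destroys value. When the market must clear, the best previous guarantee for general valuations loses a factor of $\tilde O(\sqrt\mu)$, where $\mu$ is the smaller of the number of bidders and the number of items. It was proved for quasilinear bidders.

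We reduce the loss to $O(\log^2\mu)$ and drop quasilinearity. Assume only that utilities are monotone in the items, continuous and strictly decreasing in the payment, and that willingness to pay is finite. Then the items can be partitioned into bundles that have an exact, market-clearing Walrasian equilibrium whose revenue is an $\Omega(1/\log^2\mu)$ fraction of the largest possible total willingness to pay. A loss of $\Omega(\log\mu)$ is known to be unavoidable. We match this lower bound for revenue in two cases: when bundles may remain unsold, and when bidders are quasilinear and the unbundled auction has a Walrasian equilibrium.
\end{abstract}

\section{Introduction}

Before anything can be priced, somebody has to decide what is for sale. A landlord can rent a building by the room, by the floor, or as a whole. If tenants need particular combinations of rooms, there may be no room prices at which supply meets demand. A price for the whole building always does the job, but then only one tenant is served. The landlord would like a division that clears the market and preserves most of the building's value.

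Whether such a division exists is a basic question about Walrasian equilibria. Item prices are guaranteed to clear a market only under restrictions on preferences, such as substitutability. Niazadeh and Wilkens~\cite{NW} argue that even the usual treatment of money is too restrictive: what a dollar is worth to a bidder depends on which items she gets, so her utility need not be quasilinear. For such bidders they obtain fractional equilibria, and they ask when equilibria over bundles exist.

Selling everything as one bundle settles bare existence, so the substance of the question is how much value an equilibrium can retain. Our benchmark $\OPT$ is the largest total willingness to pay over all allocations. For quasilinear bidders this is the optimal welfare. We bound the \emph{revenue} of our equilibria from below. This also bounds their welfare, because nobody pays more than she is willing to. Throughout, $\mu$ is the smaller of the number of bidders and the number of items. A \emph{general} bidder is one whose utility is monotone in the items, continuous and strictly decreasing in the payment, and whose willingness to pay is finite.

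\paragraph{Equilibria with Unsold Bundles}
In a \emph{combinatorial Walrasian equilibrium}~\cite{FGL}, the seller posts prices on disjoint bundles and every bidder gets a favorite collection of them. Some bundles may remain unsold at positive prices. Our first step extends the quasilinear revenue guarantee of~\cite{FGL} to general bidders, in a form that we need later.

\begin{thm}[Informal]
With general bidders there is a combinatorial Walrasian equilibrium in which $t$ winners each pay at least $x$, where $tx=\Omega(\OPT/\log\mu)$.
\end{thm}

\paragraph{Equilibria that Clear the Market}
A true Walrasian equilibrium does not allow the seller to withhold goods. A Walrasian equilibrium over a partition of \emph{all} the items is called a \emph{competitive bundling equilibrium}. For quasilinear bidders, Dobzinski, Feldman, Talgam-Cohen and Weinstein~\cite{DFTW} showed that the worst-case welfare loss of the best such equilibrium lies between $\Omega(\log\mu)$ and $\tilde O(\sqrt\mu)$. Our main result closes this gap up to one logarithmic factor, and it does not need quasilinearity.

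\begin{thm}[Informal]
With general bidders there is a competitive bundling equilibrium whose revenue, and hence welfare, is $\Omega(\OPT/\log^2\mu)$.
\end{thm}

To see the difficulty, let the landlord gather her vacant rooms into one lot and auction it. The highest bidder may be a current tenant, who moves out of his own room. That room joins the lot. The enlarged lot may have a new highest bidder, who also moves out. This can continue until the building is empty, while the price of the lot barely rises.

We stop the chain with two lots. A random half of the winners are dismissed, and their bundles form a \emph{large lot} together with the unsold items. Bundles vacated in later steps go into a separate \emph{small lot}. The composition of the large lot reveals who the remaining winners are, so its highest bidder can always be one of them. The small lot carries almost no such information, so its highest bidder is soon somebody who has nothing to vacate. The chain restarts only if the two lots merge, and each merger raises the bids for the large lot substantially. A counting argument then shows that either many winners survive or the grand bundle is already valuable enough.

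A different argument removes the second logarithm in the classical setting.

\begin{thm}[Informal]
If bidders are quasilinear and the unbundled auction has a Walrasian equilibrium, then some competitive bundling equilibrium has revenue $\Omega(\OPT/\log\mu)$. This is tight.
\end{thm}

In particular this covers all gross substitutes valuations. Logarithmic revenue guarantees were proved in~\cite{DFTW} for subclasses of them.

\paragraph{Related Work}
One line of work keeps item prices and restricts preferences. With quasilinear bidders, Walrasian equilibria exist under gross substitutes~\cite{KC,GS}, and existence is characterized by the configuration LP~\cite{BM}. Without quasilinearity they exist for unit-demand bidders~\cite{Q}. Niazadeh and Wilkens~\cite{NW} characterize existence through an induced configuration LP, and Baldwin et al.~\cite{BEJKT} reduce it to existence in quasilinear economies with Hicksian valuations. Our compensated bids are Hicksian valuations at one fixed utility level, truncated at zero.

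A second line keeps valuations general and bundles the items. For quasilinear bidders, Feldman, Gravin and Lucier~\cite{FGL} show that a combinatorial Walrasian equilibrium can retain half of the optimal welfare, or a logarithmic fraction of it as revenue. The market-clearing version was studied by Feldman and Lucier~\cite{FL} and in~\cite{DFTW}, which is the closest earlier work. We know of no improvement on its $\tilde O(\sqrt\mu)$ bound.

Several of our tools are borrowed. Lemma~\ref{lem:complete} adapts the merging auction of~\cite{FGL}, with small increments and a limit as in~\cite{KC}. That auction is also used in~\cite{DFTW} to obtain market clearing. The uniform surcharge in Section~\ref{sec:ql} is the revenue device of~\cite{FGL}. The counting argument in Section~\ref{sec:main} is in the spirit of entropy compression~\cite{M} and of random sampling in geometry~\cite{CS}. The main new ingredient is the two-lot procedure and its analysis.

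\section{Settings and Notations}

There is a set $\items$ of $m\ge1$ items and a set $\buyers$ of $n\ge1$ bidders. Let $\mu=\min\{n,m\}$ and $H_\mu=\sum_{j=1}^{\mu}1/j$. Logarithms are in base 2. Bidder $i$ has utility $u_i(Z,q)$ for receiving $Z\subseteq\items$ and paying $q\ge0$, normalized so that $u_i(\emptyset,0)=0$. We always assume the following.
\begin{itemize}
\item[(A1)] $u_i(Z,q)$ is continuous and strictly decreasing in $q$.
\item[(A2)] $u_i(Z,q)\le u_i(Z',q)$ whenever $Z\subseteq Z'$.
\item[(A3)] $u_i(\items,q)<0$ for some $q$.
\end{itemize}
The \emph{willingness to pay} $w_i(Z)$ is the unique $q\ge0$ with $u_i(Z,q)=0$. A bidder is \emph{quasilinear} if $u_i(Z,q)=w_i(Z)-q$. The \emph{welfare} of an allocation of disjoint sets $(Y_i)_{i\in\buyers}$ is $\sum_iw_i(Y_i)$, and $\OPT$ is the maximum welfare. We assume $\OPT>0$, and we write
\[
W=\max_{i\in\buyers}w_i(\items)\le\OPT .
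\]

A \emph{menu} is a family of disjoint nonempty sets of items, called \emph{bundles}, each with a nonnegative price. An \emph{option} is any subfamily, possibly empty. A bidder who takes an option receives the union of its bundles and pays the sum of their prices.

An \emph{outcome} is a menu together with a partial matching of bundles to bidders. Matched bundles are \emph{sold} and matched bidders are \emph{winners}. The \emph{revenue} is the total price of the sold bundles. Giving each winner a single bundle loses no generality, since the bundles of one winner can be merged.

\begin{defn}\label{def:eq}
Consider the following conditions on an outcome.
\begin{itemize}
\item \textbf{[Winner satisfaction]} Each winner's bundle is one of her best options.
\item \textbf{[Loser satisfaction]} No option gives positive utility to a bidder who is not a winner.
\item \textbf{[Market clearance]} The sold bundles partition $\items$.
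\end{itemize}
The outcome is \emph{stable} if it satisfies the first condition. It is a \emph{combinatorial Walrasian equilibrium (CWE)} if it satisfies the first two, and a \emph{competitive bundling equilibrium (CBE)} if it satisfies all three.
\end{defn}

Thus a CBE is a Walrasian equilibrium, in the sense of~\cite{NW}, of the auction whose items are the bundles. In a stable outcome every winner has nonnegative utility. Hence each sold bundle costs at most $W$, and revenue is at most welfare. Deleting bundles and dismissing their winners preserves stability. Finally, selling $\items$ at price $W$ to a bidder with $w_i(\items)=W$ is a CBE, which we call the \emph{grand bundle equilibrium}.

\section{Reduction from equilibria to stable outcomes}

We first show that loser satisfaction can always be added without lowering any price.

\begin{lem}\label{lem:complete}
For every stable outcome there is a CWE with the following properties.
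\begin{itemize}
\item[(a)] Its menu is obtained by merging bundles of the old menu, and each new bundle costs at least the sum of the old prices of its parts.
\item[(b)] Each of its unsold bundles is an unsold bundle of the old outcome, at its old price.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1)$. While some non-winner has an option of positive utility, she picks a best option. Its bundles are merged and given to her, and their previous winners become non-winners. The price of the merged bundle is the price of the option plus $\epsilon$.

Each step raises the total price of the menu by $\epsilon$, and each bundle so created costs at most $W+\epsilon$. So the process ends, and loser satisfaction then holds. Properties (a) and (b) hold throughout. Moreover, if winner $i$ holds bundle $B$ at price $q$, then $u_i(B,\max\{q-\epsilon,0\})$ is at least her utility for every option. This is true at the start, or when she acquires $B$. It stays true because $q$ does not change while she holds $B$, and options only disappear or become more expensive.

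There are finitely many families of bundles and matchings, and the prices are bounded. Take a sequence $\epsilon\to0$ along which the final bundles and matching are constant and the final prices converge. By continuity, the limit is a CWE satisfying (a) and (b).
\end{proof}

\begin{cor}\label{cor:reduce}
If a stable outcome satisfies market clearance, then some CBE has at least the same revenue.
\end{cor}

We may therefore ignore any bidders we like. What we cannot ignore are items.

\section{Compensated bids and the two-lot procedure}\label{sec:proc}

Fix a stable outcome with winners $[t]=\{1,\dots,t\}$, in which winner $i$ holds $X_i$ at a price $p_i\ge x>0$. For $T\subseteq[t]$ write $X_T=\bigcup_{j\in T}X_j$ and $p(T)=\sum_{j\in T}p_j$. Let $U=\items\setminus X_{[t]}$ be the set of unsold items, and let $\bar u_i=u_i(X_i,p_i)\ge0$. Only the bidders in $[t]$ take part in the procedure below.

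\begin{defn}
The \emph{compensated bid} $b_i(Z)$ of $i\in[t]$ for $Z\subseteq\items$ is the largest $q\ge0$ with $u_i(Z,q)\ge\bar u_i$. If there is no such $q$, then $b_i(Z)=0$.
\end{defn}

Assumptions (A1)--(A3) and stability give the following facts.
\begin{itemize}
\item[(B1)] $b_i$ is monotone, $b_i(X_i)=p_i$, and $b_i(Z)\le W$ for all $Z$.
\item[(B2)] If $q\ge b_i(Z)$, then $u_i(Z,q)\le\bar u_i$. If $b_i(Z)>0$, then $u_i(Z,b_i(Z))=\bar u_i$.
\item[(B3)] $u_i(X_T,p(T))\le\bar u_i$ for all $T\subseteq[t]$.
\end{itemize}

The procedure maintains a partition of $[t]$ into sets $A$, $F$ and $S$. The \emph{large lot} is $D=U\cup X_A$ and the \emph{small lot} is $X_F$. The members of $S$ are the \emph{survivors}, who still hold their own bundles.

\begin{defn}[Two-lot procedure]\label{def:proc}
Given $S_0\subseteq[t]$, where $t\ge2$, start with $S=S_0$, $A=[t]\setminus S_0$ and $F=\emptyset$. Each round consists of the following steps.
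\begin{enumerate}
\item Let $d$ and $d'$ be the highest and second-highest bidders for $D$, and let $P=b_{d'}(D)$. If
\[
b_i(D\cup X_T)>P+p(T)
\]
for some $i\ne d$ and $T\subseteq S$, move $T$ to $A$ and repeat this step.
\item If $|S|\le1$, abort. Otherwise pick $a\in S\setminus\{d\}$ and move the \emph{seed} $\{a,d,d'\}\cap S$ to $F$. For the rest of the round, write $\beta(G)=\max_{i\ne d}b_i(X_G)$ for $G\subseteq[t]$.
\item Move to $F$ the set $T\subseteq S$ that maximizes $\beta(F\cup T)-p(T)$. Ties go to the set with the smallest $\sum_{j\in T}2^j$.
\item Let $e$ be the smallest index other than $d$ with $b_e(X_F)=\beta(F)$. Test whether $e\in S$. If so, move $e$ to $F$ and return to Step 3. We call this move an \emph{eviction}.
\item Let $Q=\beta(F)$. If
\[
b_i(D\cup X_F\cup X_T)>P+Q+p(T)
\]
for some $i\ne d$ and $T\subseteq S$, move $F\cup T$ to $A$ and start a new round. Otherwise stop.
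\end{enumerate}
\end{defn}

All unspecified choices follow fixed rules, so the run is a function of $S_0$. The run is finite, because every repetition of Step 1, every seed and every eviction removes an element of $S$.

\section{Main results and their applications}

Our first two theorems hold for all utilities satisfying (A1)--(A3).

\begin{thm}\label{thm:cwe}
Every combinatorial auction satisfying (A1)--(A3) has a CWE in which, for some $t$ and $x$, there are $t$ winners who each pay at least $x$, and
\[
tx\ \ge\ \frac{\OPT}{16\log(8\mu)} .
\]
\end{thm}

\begin{thm}\label{thm:cbe}
Every combinatorial auction satisfying (A1)--(A3) has a CBE whose revenue, and hence welfare, is at least
\[
\frac{\OPT}{1600\log^2(8\mu)} .
\]
\end{thm}

\begin{thm}\label{thm:ql}
Suppose that the bidders are quasilinear with monotone valuations, and that the auction has a Walrasian equilibrium with item prices. Then it has a CBE with revenue at least $\OPT/(4H_\mu+1)$.
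\end{thm}

We have not optimized the constants. The following example, of the kind used in~\cite{FGL,DFTW}, shows that Theorems~\ref{thm:cwe} and~\ref{thm:ql} are tight up to constant factors. It also shows that Theorem~\ref{thm:cbe} is tight up to one logarithmic factor, for welfare as well as revenue.

\begin{exmp}
Take $k$ items and $k$ quasilinear bidders, where bidder $i$ values every nonempty set at $1/i$. Then $\OPT=H_k$, and a Walrasian equilibrium exists. In a stable outcome with $t$ winners, all sold bundles have the same price, which is at most $1/t$. So the revenue is at most 1.

Now add a bidder who values $\items$ at 2 and every other set at 0. If she does not receive $\items$ in a CBE, all the bundles together cost at most 1, and she would rather buy them all. So every CBE has welfare 2, while $\OPT\ge H_k$.
\end{exmp}

Theorem~\ref{thm:cbe} has a consequence that does not refer to any notion of welfare. It limits what the seller could gain by renegotiating with the bidders.

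\begin{cor}
Under (A1)--(A3) there is a CBE with the following property. Any allocation $(Z_i)$ with payments $q_i\ge0$ that leaves every bidder at least as well off raises at most $1600\log^2(8\mu)$ times the equilibrium revenue.
\end{cor}

\begin{proof}
Take the CBE of Theorem~\ref{thm:cbe}. Equilibrium utilities are nonnegative, so $q_i\le w_i(Z_i)$ and $\sum_iq_i\le\OPT$.
\end{proof}

For quasilinear bidders the construction is efficient. A \emph{value query} returns $w_i(Z)$. As in~\cite{FGL}, a \emph{demand query} presents a menu of bundles and returns a best option.

\begin{cor}\label{cor:alg}
Suppose that the bidders are quasilinear with monotone valuations. Given an allocation of welfare $V$, a randomized algorithm finds a CBE with revenue at least $V/(1600\log^2(8\mu))$. Its expected number of value queries, demand queries and arithmetic operations is polynomial in $n$ and $m$.
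\end{cor}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{thm:cwe}}

Take an optimal allocation $(Y_i)$ and keep the sets with $w_i(Y_i)\ge\OPT/(2\mu)$. At most $\mu$ sets have positive value, so the kept sets have total value at least $\OPT/2$. Offer each kept $Y_i$ at price $w_i(Y_i)/2$, with no winners. This is a stable outcome whose menu has total price at least $\OPT/4$.

Let $x_j=2^j\OPT/(4\mu)$ and $L=\lfloor\log(8\mu)\rfloor$, so that $x_L>\OPT$. For $j=0,\dots,L-1$, phase $j$ applies Lemma~\ref{lem:complete} to obtain a CWE, with $t_j$ winners say. It then deletes every bundle of price less than $x_{j+1}$, which leaves a stable outcome for the next phase.

In the CWE of phase $j$, every price is at least $x_j$. By property (b), every unsold bundle is an original $Y_i$ at price $w_i(Y_i)/2$. Bidder $i$ gets positive utility from it, so she must be a winner. Thus there are at most $t_j$ unsold bundles and at most $2t_j$ bundles in all. The bundles deleted in phase $j$ therefore have total price at most $4t_jx_j$.

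No price ever exceeds $\OPT$, so nothing remains after the last phase. By property (a), the total price of the menu falls only through deletions. Hence
\[
\OPT/4\ \le\ \sum_{j=0}^{L-1}4t_jx_j ,
\]
and some phase has $t_jx_j\ge\OPT/(16L)$. \qed

\subsection{Proof of Theorem~\ref{thm:cbe}}\label{sec:main}

An outcome has at most $\mu$ winners. So the theorem follows from Theorem~\ref{thm:cwe} and the next lemma.

\begin{lem}\label{lem:clear}
If a stable outcome has $t\ge1$ winners who each pay at least $x>0$, then some CBE has revenue at least $tx/(100\log(2t))$.
\end{lem}

Use the notation of Section~\ref{sec:proc}, and let $\omega=W/x\ge1$. If $\omega\ge t/(100\log(2t))$, the grand bundle equilibrium proves the lemma. So assume that
\begin{equation}\label{eq:small}
\omega\log(2t)<t/100 .
\end{equation}
In particular $t>100$ and $\log(2t)>7$. We show that, for some $S_0$, the two-lot procedure stops with many survivors, and we then turn its final state into an equilibrium.

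\subsubsection{[Part 1, rounds and purchases]}

Call an index \emph{purchased} if it leaves $S$ in Step 1, 3 or 5. Let $s$ be the number of purchased indices, and let $r$ be the number of rounds that get past Step 2.

\begin{lem}\label{lem:potential}
For every $S_0$ we have $r+s\le3\omega$.
\end{lem}

\begin{proof}
Let $\Psi(Z)$ be the sum of the two highest compensated bids for $Z$. Then $0\le\Psi\le2W$ and $\Psi(D)=b_d(D)+P$. For $Z\supseteq D$ and $i\ne d$, monotonicity gives
\[
\Psi(Z)\ \ge\ b_d(D)+b_i(Z)\ =\ \Psi(D)+b_i(Z)-P .
\]
So a move in Step 1 raises $\Psi(D)$ by more than $p(T)\ge x|T|$, and a move in Step 5 raises it by more than $Q+x|T|$.

After Step 2 we have $\beta(F)\ge b_a(X_a)\ge x$. Step 3 raises $\beta(F)$ by at least $p(T)$, since the empty set is a candidate. An eviction does not lower $\beta(F)$. Thus a round in which Step 3 purchases $k$ indices in total has $Q\ge x(1+k)$.

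Each of the $r$ rounds ends with a move in Step 5, except possibly the last, and the last has $Q\le W$. Adding up gives $x(r+s)\le2W+W$.
\end{proof}

\subsubsection{[Part 2, evictions]}

Evictions need not raise any bid, so we bound them differently. Choose $S_0$ uniformly at random among the subsets of $[t]$.

\begin{lem}\label{lem:evict}
With probability at least $3/4$, there are fewer than $18\omega\log(2t)+2$ evictions.
\end{lem}

\begin{proof}
The \emph{record} of a run lists the following for each of its $r$ rounds:
\begin{itemize}
\item the set $K$ of indices purchased in Step 5 of the previous round or in Step 1 of this round;
\item the bidder $d$ and the seed;
\item the number of evictions in the round.
\end{itemize}
The record does not list the evicted bidders or the sets chosen in Step 3.

A round can be written as $|K|+6$ integers in $\{0,\dots,t\}$: the size of $K$, its elements, $d$, three entries for the seed (with repetition), and the number of evictions. By Lemma~\ref{lem:potential}, the whole record has at most $s+6r\le18\omega$ entries. Padding with one extra symbol shows that there are at most
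\begin{equation}\label{eq:records}
(t+2)^{18\omega}\le(2t)^{18\omega}
\end{equation}
possible records.

Fix a possible record with $N$ evictions in total. We claim that it occurs with probability at most $2^{-N}$. Define its \emph{replay} on an arbitrary set $S_0$ as follows. Start with $S=S_0$. For each round of the record, remove $K$ and the seed from $S$, and set $F$ equal to the seed. Then run Steps 3 and 4, with the recorded $d$, until a test fails. The replay never looks at the large lot.

If the true run on $S_0$ has this record, then the replay executes Steps 3 and 4 exactly as the true run does. In that case the results of the replay's tests form a specific sequence, determined by the record, with $N$ successes. It therefore suffices to show that each test in the replay succeeds with probability at most $1/2$, conditional on the history before it.

Fix such a history, consisting of all earlier choices in Step 3 and all earlier test results. It determines the index $e$ about to be tested. It also determines the set $R$ of indices that have so far appeared in a set $K$, a seed, a choice in Step 3, or an eviction. We have $S=S_0\setminus R$. If $e\in R$, the test fails.

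Suppose that $e\notin R$, and let $S_0\ni e$ produce this history. We check, by induction along the history, that $S_0\setminus\{e\}$ produces it too.
\begin{itemize}
\item A set chosen earlier in Step 3 does not contain $e$, so it is still a candidate. The family of candidates has only shrunk, and neither the objective nor the tie-breaking rule depends on $S$. So the same set is chosen.
\item No earlier test was a test of $e$, since that test would have succeeded and put $e$ in $R$. So every earlier test has the same result.
\end{itemize}
Thus, among the sets producing this history, the map $S_0\mapsto S_0\setminus\{e\}$ injects those on which the test succeeds into those on which it fails. This proves the claim.

By~\eqref{eq:records} and the union bound, the records with $N\ge18\omega\log(2t)+2$ have total probability at most $1/4$.
\end{proof}

By Chebyshev's inequality, $t/4\le|S_0|\le3t/4$ except with probability at most $4/t<1/4$. So, with probability at least $1/2$, both this bound and the bound of Lemma~\ref{lem:evict} hold. Fix such an $S_0$.

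An index leaves $S$ only by being purchased, seeded or evicted. By~\eqref{eq:small}, the number that leave is at most
\[
s+3r+18\omega\log(2t)+2\ \le\ 11\omega+18\omega\log(2t)\ \le\ 20\omega\log(2t)\ <\ t/5 .
\]
Hence $|S|>t/20>1$ throughout the run. The procedure does not abort, so it stops in Step 5.

\subsubsection{[Part 3, the equilibrium]}

Consider the final state. Offer $D$ at price $P$, the small lot $X_F$ at price $Q$, and each $X_j$ with $j\in S$ at price $p_j$. These bundles partition $\items$. We have $Q\ge x$. We also have $P\ge x$, since $|A|\ge2$ and each member of $A$ bids at least $x$ for $D$. By Steps 2 and 4, none of $d,d',e$ is in $S$.

We claim that no option gives a bidder $i\in[t]\setminus\{d\}$ more than $\bar u_i$. Let $T\subseteq S$. The option $X_T$ is covered by (B3). For the other options, (B2) applies because
\begin{align*}
b_i(D\cup X_T)&\le P+p(T),\\
b_i(X_F\cup X_T)&\le Q+p(T),\\
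b_i(D\cup X_F\cup X_T)&\le P+Q+p(T).
\end{align*}
The first inequality held when Step 1 ended, and $S$ has only shrunk since. The second follows from the maximality of the last choice in Step 3. The third is the stopping condition in Step 5.

Bidder $d$ gets at least $\bar u_d$ from $D$, because $b_d(D)\ge P>0$. By (B3), she gets at most $\bar u_d$ from any option containing neither lot. So she has a best option that contains at least one lot. Merge the bundles of this option, at the sum of their prices, and give the result to $d$. Assign the remaining bundles as follows.
\begin{itemize}
\item If $d$ did not take $D$, give it to $d'$.
\item If $d$ did not take $X_F$, give it to $e$.
\item Give each remaining $X_j$, $j\in S$, to $j$.
\end{itemize}
At most one of the first two cases occurs, so the winners are distinct even if $d'=e$.

Every winner $i\ne d$ has utility exactly $\bar u_i$, and $d$ has a best option. Merging only removed options, so the outcome is stable. It satisfies market clearance, and its revenue is at least $p(S)>tx/20$. Corollary~\ref{cor:reduce} now proves Lemma~\ref{lem:clear}, and with it Theorem~\ref{thm:cbe}. \qed

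\subsection{Proof of Theorem~\ref{thm:ql}}\label{sec:ql}

A Walrasian equilibrium with quasilinear bidders has welfare $\OPT$. Add its unallocated items, which have price zero, to the set of any winner. Then bundle each winner's items. This gives a CBE of welfare $\OPT$, with bundles $X_i$, prices $p_i$, and winner utilities $\bar u_1\ge\bar u_2\ge\cdots$.

Let $\rho=\OPT/(4H_\mu+1)$. If the revenue is at least $\rho$, we are done. Otherwise $\sum_i\bar u_i>4H_\mu\rho$, so $t\bar u_t>4\rho$ for some $t$. Keep only the bidders in $[t]$, and define
\[
\sigma=\bar u_t/2,\qquad a_i=\bar u_i-2\sigma\ge0,\qquad c_{ij}=w_i(X_j)-p_j-\sigma-a_i\qquad(i,j\in[t]).
\]
By stability, $c_{ij}\le\sigma$, with equality when $i=j$.

For a bidder $d\in[t]$ and a partial matching $\nu$ of the bidders $[t]\setminus\{d\}$ to the bundle indices $[t]$, let $J$ be the set of matched bundle indices and let $D=\items\setminus X_J$. Since $|J|<t$, the set $D$ is nonempty. Choose $(d,\nu)$ to maximize
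\[
\Phi=w_d(D)-a_d+\sum_{(i,j)\in\nu}c_{ij} .
\]
Taking $d=1$ and matching everybody else to her own bundle shows that $\Phi\ge(t+1)\sigma$.

Consider the assignment problem with bidders $[t]$ and goods $J\cup\{*\}$. The weights are $c_{ij}$ for $j\in J$, and
\[
c_{i*}=\max_{T\subseteq J}\bigl(w_i(D\cup X_T)-\sigma|T|\bigr)-a_i .
\]
We claim that every matching has weight at most $\Phi$. A matching that does not use $*$ has weight at most $\sigma|J|<\Phi$. Suppose instead that it matches $*$ to $i$, and let $T$ attain $c_{i*}$. Delete the edges at the goods in $T$, losing at most $\sigma|T|$, and give $i$ all items outside the bundles that are still matched. The result is a candidate in the definition of $\Phi$. By monotonicity, its value is at least the weight of the matching. This proves the claim.

It follows that $\nu\cup\{(d,*)\}$ is a maximum-weight matching and that $c_{d*}=w_d(D)-a_d$. By LP duality for the assignment problem~\cite{SS}, there are $y_i,z_j\ge0$ with $y_i+z_j\ge c_{ij}$ for all $i\in[t]$ and $j\in J\cup\{*\}$, with equality on this matching.

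Sell $D$ to $d$ at price $z_*$, and sell each $X_j$, $j\in J$, according to $\nu$ at price $p_j+\sigma+z_j$. Winner $i$ has utility $a_i+y_i\ge0$. No nonempty option is better for her:
\begin{itemize}
\item a single $X_j$ gives her $a_i+c_{ij}-z_j\le a_i+y_i$;
\item a union $X_T$ with $|T|\ge2$ gives her at most $\bar u_i-2\sigma=a_i$;
\item an option containing $D$ gives her at most $a_i+c_{i*}-z_*\le a_i+y_i$.
\end{itemize}
By Corollary~\ref{cor:reduce}, some CBE has revenue at least $\sigma|J|$. The grand bundle equilibrium has revenue $W\ge w_d(D)\ge\Phi-\sigma|J|$. The better of the two earns at least $\Phi/2>t\bar u_t/4>\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

If $W\ge V$, return the grand bundle equilibrium. Otherwise no price exceeds $V$, and the proof of Theorem~\ref{thm:cwe} applies to the given allocation with $V$ in place of $\OPT$. It remains to implement the two-lot procedure and Lemma~\ref{lem:complete}.

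Here $b_i(Z)=\max\{w_i(Z)-\bar u_i,0\}$. Each maximization over $T$ in Steps 1, 3 and 5 takes one demand query and one value query per bidder, with the relevant lots offered for free. To break ties in Step 3, scan $S$ in decreasing order and exclude each index whose exclusion preserves the maximum. A run has $O(t)$ steps. With probability at least $1/2$ it starts with $|S_0|\le3t/4$ and stops with $|S|>t/20$, and we repeat until this happens.

For Lemma~\ref{lem:complete} we replace the small increments by exact ones, following~\cite{FGL}. Choose a non-winner $i$ who has an option of positive utility. We grow a set $\Gamma$ of sold bundles, initially empty. Call $i$ and the winners of $\Gamma$ \emph{active}. Raise all prices in $\Gamma$ by the smallest common amount at which some active bidder $j$ has a best option $\mathcal T$ disjoint from $\Gamma$. This amount is found with $O(n)$ queries.
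\begin{itemize}
\item If $\mathcal T$ is a single sold bundle, add it to $\Gamma$, call $j$ its \emph{parent}, and continue.
\item Otherwise merge $\mathcal T$, dismiss the winners of its parts, and give it to $j$, who gets nothing if $\mathcal T$ is empty. Pass $j$'s old bundle to its parent, that bidder's old bundle to its parent, and so on back to $i$. This ends the search from $i$.
\end{itemize}
While prices rise, each active bidder has a best option that is a single bundle of $\Gamma$, and every option meeting $\Gamma$ becomes more expensive at least as fast. So all winners stay satisfied, and each bundle of $\Gamma$ remains a best option for its parent. Stability and properties (a) and (b) are therefore preserved.

Each search has at most $m+1$ steps. It ends by merging bundles, by selling an unsold bundle, or by leaving a further bidder as a non-winner with no option of positive utility. Such a bidder never becomes active again. So there are at most $2m+n$ searches. \qed

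\section{Conclusion}

Under (A1)--(A3), bundling reconciles exact market clearing with a polylogarithmic share of the optimal value, whatever the complementarities and income effects. We have not determined the exact loss, and that is the first of two quantitative questions:
\begin{itemize}
\item {\em Is the second logarithm necessary?} The worst-case loss of the best CBE lies between $\Omega(\log\mu)$ and $O(\log^2\mu)$, with or without quasilinearity. A constant-factor version of Lemma~\ref{lem:clear} would close the gap.
\item {\em How much welfare can a CWE retain under income effects?} Theorem~\ref{thm:cwe} is tight for revenue, but quasilinear bidders can keep half of the optimal welfare~\cite{FGL}.
\end{itemize}
Two further questions concern the limits of the method:
\begin{itemize}
\item {\em Can these equilibria be found efficiently without quasilinearity?} Corollary~\ref{cor:alg} covers only quasilinear bidders. In general, Lemma~\ref{lem:complete} takes a limit.
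\item {\em What survives under hard budgets?} Our assumptions allow the cost of money to be arbitrarily steep, but not to jump. A hard budget violates continuity, and two tied bidders can then rule out a CBE even for a single item.
\end{itemize}

\end{document}
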